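# Sampling an Optimal Coupling Is Cheaper Than Describing It: Tight Communication Rates for Smooth Quadratic Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold probability densities on the $d$-dimensional torus, $d\ge2$, both $\alpha$-Hölder and bounded below. We determine, up to constant factors, the communication needed to describe, sample and certify their quadratic optimal transport. Describing the optimal map to squared error $\varepsilon$ takes $\Theta(\varepsilon^{-d/(2\alpha+2)})$ bits, which is its metric entropy. A reusable sampler with exact marginals and excess cost $\varepsilon$ takes the same number of bits if one party speaks, but only $\Theta(\varepsilon^{-d/(4\alpha+2)})$ if both do. Certifying the optimal cost takes $\Theta(\varepsilon^{-2d/(d+4\alpha+4)})$ bits. This last exponent is below $2$ for every dimension and every $\alpha>0$, and sampling is harder than certification exactly when $d>4\alpha$. The sampler rate comes from the curvature of Wasserstein space. The certificate rate comes from solving the Monge–Ampère equation in a Banach algebra of communication protocols. That method also gives unbiased, finite-variance estimates of the optimal map and cost from a bounded expected number of density evaluations.

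## 1 Introduction

### 1.1 Motivation

Transport-based generative models are trained on matched source and target samples [22]. When different parties hold the two distributions, producing these pairs requires communication.

Mai et al. [16] formalized this task and distinguished sampling a coupling from certifying its cost. For the Euclidean cost and a $C^2$ optimal map, their protocol assumes that an approximate transport field is available. It spends $\widetilde O(\varepsilon^{-d/2})$ bits on the field and up to $\widetilde O(\varepsilon^{-d})$ more on repairing the marginals. They prove an $\Omega(\varepsilon^{-2d/(d+4)})$ lower bound for certificates, on instances that can be sampled without communication. They ask for smooth instances that are hard to sample. They also conjecture that sampler complexity is governed by the metric entropy of the field together with the cost of the repair.

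We answer these questions for the quadratic cost. This is the cost used in optimal-transport flow matching. For this cost, smoothness of the field follows from a condition that each party can check alone. Neither party is given the field, and every transmitted bit is counted.

### 1.2 Research Questions

RQ1 asks whether the parties must communicate a transport field in order to sample from it. RQ2 asks what makes a smooth instance hard to sample. RQ3 asks for the true cost of a certificate, and whether its exponent grows without bound with the dimension.

### 1.3 Contributions and Evidence

Theorem 4 gives matching upper and lower bounds for all $d\ge2$ and $\alpha>0$, without logarithmic gaps.

| Output | Bits | Example: $\alpha=1$, $d=12$ |
|---|---|---|
| Transport field | $\Theta(\varepsilon^{-d/(2\alpha+2)})$ | $\varepsilon^{-3}$ |
| One-way sampler | $\Theta(\varepsilon^{-d/(2\alpha+2)})$ | $\varepsilon^{-3}$ |
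| Sampler | $\Theta(\varepsilon^{-d/(4\alpha+2)})$ | $\varepsilon^{-2}$ |
| Certificate | $\Theta(\varepsilon^{-2d/(d+4\alpha+4)})$ | $\varepsilon^{-6/5}$ |

The answer to RQ1 is no. After one simultaneous exchange of coarse densities, each party privately corrects its own approximation error. What remains is a product of the two errors. Thus the quadratic-cost version of the metric-entropy conjecture holds for one-way protocols and fails polynomially when both parties speak.

For RQ2, we show that this product term is unavoidable with any number of rounds. Four inputs sharing a transcript give a cycle of four optimal maps, and a good sampler forces that cycle nearly to close. We construct cycles that do not.

For RQ3, the main tool is Theorem 1. It shows that the whole nonlinear part of the optimal map can be estimated without bias, at any point, by a short protocol. We use it for both the upper and the lower certificate bound. All evidence in this paper is theoretical.

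## 2 Related Work

The sampler and certificate models come from [16], as does the idea of embedding Gap-Hamming in smooth bumps. Li and Anantharam [15] study transport couplings without communication, and Andoni, Naor and Neiman [2] prove sketching lower bounds for the quadratic cost. Gopalan et al. [11] study the two-party estimation of expectations that are bilinear in the two distributions. Their debiasing protocol also lets each party remove its own first-order error. Our density class is standard in statistical optimal transport [14, 17], and [18] gives a quantitative linearization of the Monge–Ampère equation.

Coupling through a reference measure is the idea behind linearized optimal transport [23]. The relation between Wasserstein curvature and noncommuting gradient fields goes back to Otto [20]. Abdelgalil and Georgiou [1] study the resulting holonomy. Wang, Zhou and Zhang [24] prove quartic curvature bounds on the cost of coupling a family of measures coherently. We use this geometric obstruction inside the rectangles of a protocol.

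Our algebra builds on work-normalized variance [10], randomized summation of series [21] and the Poisson estimator [3]. Its iteration introduces frequencies gradually, as in Nash–Moser schemes [19]. Related Monte Carlo rates are known for linear elliptic equations [13] and semilinear parabolic equations [7]. To our knowledge, the sampler and certificate rates above, and Corollary 2, are new.

## 3 Problem Formulation and Assumptions

### 3.1 Coupling-Output Communication

Alice holds a density $f$ and Bob holds a density $g$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For random variables $X\sim f$ and $Y\sim g$, put

$$
W(f,g)=\min_{X\sim f,\,Y\sim g}\tfrac12\mathbb E\operatorname{dist}(X,Y)^2,
\qquad
\operatorname{exc}(X,Y)=\tfrac12\mathbb E\operatorname{dist}(X,Y)^2-W(f,g).
$$

Write $T_{f,g}$ for the optimal map.

**Definition 1 (Sampler).** After communicating, the parties receive a fresh public seed. Alice outputs $X$ and Bob outputs $Y$, each using their own input, the earlier coins, the transcript and the seed. For almost every value of the earlier coins, we require $X\sim f$ and $Y\sim g$ exactly. The sampler has accuracy $\varepsilon$ if its expected excess is at most $\varepsilon$ on every input. It is *one-way* if only Bob sends bits.

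New seeds produce any number of further pairs without communication.

**Definition 2 (Field and certificate).** A *field protocol* has accuracy $\varepsilon$ if Alice outputs a map $\widehat T$ with $\mathbb E\int\operatorname{dist}(\widehat T,T_{f,g})^2\le\varepsilon$. A *certificate protocol* has accuracy $\varepsilon$ if Alice outputs $U$ with $W(f,g)\le U\le W(f,g)+\varepsilon$ with probability at least $2/3$. Both guarantees must hold on every input.

### 3.2 Standing Assumptions

**Assumption 1 (Densities).** Fix $d\ge2$, $\alpha>0$ and $L>1$. Both inputs belong to

$$
\mathcal F=\Big\{f:\ \textstyle\int f=1,\ f\ge 1/L,\ \|f\|_{C^\alpha}\le L\Big\}.
$$

For integer $\alpha$, $C^\alpha$ means $C^{\alpha-1,1}$. The constant function $1$ has norm $1$.

**Assumption 2 (Communication).** Protocols are Borel measurable and use public coins. Their cost is the worst-case number of bits. Local computation is free.

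Throughout, $\beta=\min(\alpha,1)^2/8$. Positive constants $c,C$ depend only on $d,\alpha,L$. The resolution $N$ is a sufficiently large power of two, and $\lambda_j=2^jN$.

We use the following consequence of Caffarelli's theory [4, 6]; see also [17, §2.2].

**Regularity.** Suppose that $f,g\ge1/M$ and $\|f\|_{C^\beta},\|g\|_{C^\beta}\le M$. Then $T_{f,g}$ lifts to $\nabla\varphi$, where $\varphi-|x|^2/2$ is periodic and

$$
\Lambda^{-1}I\le D^2\varphi\le\Lambda I,\qquad
\|D^2\varphi\|_{C^\beta}\le\Lambda,\qquad
g(\nabla\varphi)\det D^2\varphi=f. \tag{1}
$$

Here $\Lambda$ depends only on $d,\beta,M$, and $\varphi$ is smooth if $f$ and $g$ are. We identify maps with these lifts.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 Coarse Codes

A *polynomial of degree $\lambda$* means a real trigonometric polynomial with frequencies $|k|\le\lambda$.

**Definition 3 (Code and residual).** A *code* is a probability density $\bar f$ that is a polynomial of degree $N$, with $\bar f\ge1/C_0$ and $\|\bar f\|_{C^\beta}\le C_0$. A *residual* is a sequence of vector polynomials $(F_j)_{j\ge1}$, where $F_j$ has degree $\lambda_j$ and $\|F_j\|_\infty\le C_0\lambda_j^{-1-\alpha}$. Together they represent

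$$
f=\bar f+\operatorname{div}F,\qquad F=\sum_{j\ge1}F_j.
$$

Bernstein's inequality gives $\|f-\bar f\|_{C^\beta}\le CN^{\beta-\alpha}$. Hence (1) holds uniformly for all represented densities.

**Lemma 1 (Coding).** For a suitable $C_0=C_0(d,\alpha,L)$, every $f\in\mathcal F$ has such a representation in which $\bar f$ is specified by $CN^d$ bits.

### 4.2 Monge–Ampère in an Algebra of Protocols

Fix public codes $\bar f,\bar g$. Regard the residuals $(F_j)$ and $(G_j)$ as the two inputs, with $g=\bar g+\operatorname{div}G$.

**Definition 4 (Protocol norms).** Let $q$ be a real function of the two inputs. An *estimator* of $q$ is an almost surely terminating protocol whose output $Z$ is known to both parties and has mean $q$ on every input. Let $V$ and $Q$ be the suprema over inputs of $\mathbb EZ^2$ and of the expected number of bits. For $K\ge1$, define

$$
\|q\|_{(K)}=\inf_{\text{estimators}}\sqrt{V(1+Q/K)}.
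$$

Let $\mathcal A$ be the set of $q$ for which this is finite. For vectors and matrices, sum the norms of the entries.

Call a polynomial *local* if one party's input determines it. This includes public polynomials.

**Lemma 2 (Protocol calculus).**

(a) Each $\|\cdot\|_{(K)}$ makes $\mathcal A$ a Banach algebra with $\|1\|_{(K)}=1$. For $K\le K'$,

$$
\sup|q|\le\|q\|_{(K')}\le\|q\|_{(K)}\le\sqrt{K'/K}\,\|q\|_{(K')}.
$$

(b) Let $P$ be a local polynomial of degree $\lambda$, with $\|P\|_\infty\le M$ on every input. For $y\in\mathbb R^d$ and $q\in\mathcal A^d$,

$$
\|P(y+q)\|_{(K)}\le CM\big(1+\lambda\|q\|_{(1)}/\sqrt K\big).
$$

Let $\bar T=T_{\bar f,\bar g}$ and $\bar A=\bar g(\bar T)\operatorname{adj}D\bar T$, where $\operatorname{adj}$ denotes the adjugate. For a periodic vector field $H$, put $\mathcal PH=\nabla\zeta$, where $\zeta$ is a periodic solution of $\operatorname{div}(\bar A\nabla\zeta)=\operatorname{div}H$. Define

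$$
\ell_A=\mathcal PF,\qquad
\ell_B=-\mathcal P\big(\operatorname{adj}(D\bar T)\,G(\bar T)\big).
$$

Alice knows $\ell_A$ and Bob knows $\ell_B$.

**Theorem 1 (Expansion with an estimable remainder).** Write $T_{f,g}-\bar T=v=\ell_A+\ell_B+e$. Uniformly over codes and residuals:

1. $N\|\ell\|_{L^4}+\|D\ell\|_{L^4}\le CN^{-\alpha}$ for $\ell\in\{\ell_A,\ell_B\}$.
2. $N\|v\|_\infty+\|Dv\|_\infty\le CN^{\beta-\alpha}$ and $N\|e\|_\infty+\|De\|_\infty\le CN^{-\alpha-\beta}$.
3. The maps $v,e:\mathbb T^d\to\mathcal A^d$ are continuous, and
$$
\|v(x)\|_{(1)}\le CN^{-1-\alpha+\beta},\qquad \|e(x)\|_{(1)}\le CN^{-1-\alpha-\beta}.
$$

### 4.3 Field, Sampler and Certificate Protocols

**Theorem 2 (Upper bounds).** With $CN^d$ bits, the parties can obtain:

(a) a field, or a one-way sampler, of accuracy $CN^{-2-2\alpha}$;

(b) a sampler of accuracy $CN^{-2-4\alpha}$;

(c) a certificate of accuracy $CN^{-2-2\alpha-d/2}$.

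In (b), the parties only exchange their codes. They then draw a public point $Z\sim\bar f$ and output

$$
X=T_{f,\bar g}^{-1}(\bar T(Z)),\qquad Y=T_{\bar f,g}(Z). \tag{2}
$$

The marginals are exact, and no residual is transmitted.

### 4.4 Sampler and Certificate Lower Bounds

**Lemma 3 (Four-cycle inequality).** Let $X,X',Y,Y'$ be defined on one probability space, with densities $f,f',g,g'\in\mathcal F$. Put

$$
R=T_{f',g}^{-1}\circ T_{f,g},\qquad
h=T_{f',g'}-T_{f',g},\qquad
\Theta=T_{f',g'}\circ R-T_{f,g'}.
$$

If $\|\Theta\|_\infty\le1/2$, then every smooth periodic divergence-free field $\xi$ satisfies

$$
\Big(\int\xi\cdot(h\circ R)\Big)^2\le C\|\xi\|_{L^2}^2
\big[\operatorname{exc}(X,Y)+\operatorname{exc}(X,Y')+\operatorname{exc}(X',Y)+\operatorname{exc}(X',Y')\big].
$$

**Theorem 3 (Lower bounds).** Suppose that a protocol uses at most $cN^d$ bits and has accuracy $\varepsilon$. Then:

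(a) $\varepsilon\ge cN^{-2-2\alpha}$ for a field or a one-way sampler;

(b) $\varepsilon\ge cN^{-2-4\alpha}$ for a sampler;

(c) $\varepsilon\ge cN^{-2-2\alpha-d/2}$ for a certificate.

Except for the one-way sampler, the number of rounds is unrestricted.

### 4.5 Tightness

Choosing $N$ in Theorems 2 and 3 gives the main result.

**Theorem 4 (Communication rates).** As $\varepsilon\to0$, the optimal numbers of bits satisfy

$$
B_{\rm field}\asymp B_{\text{one-way}}\asymp\varepsilon^{-\frac d{2\alpha+2}},\qquad
B_{\rm sampler}\asymp\varepsilon^{-\frac d{4\alpha+2}},\qquad
B_{\rm cert}\asymp\varepsilon^{-\frac{2d}{d+4\alpha+4}}.
$$

A sampler together with a certificate costs the larger of the last two rates. The sampler dominates when $d>4\alpha$, and the certificate dominates when $d<4\alpha$. Both are polynomially cheaper than the field.

The field rate is also the metric entropy of $\{T_{f,g}\}$ in $L^2$ at radius $\sqrt\varepsilon$. Indeed, the maps $\bar T$ form a net. Conversely, our field lower bound holds with $f=1$ fixed, in which case any net gives a protocol.

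**Corollary 1 (Empirical measures).** Let $n\ge C\varepsilon^{-d}$. Suppose that the inputs range over uniform $n$-point empirical measures within $W_2$-distance $c\varepsilon$ of $\mathcal F$. Then the two sampler rates and the certificate rate of Theorem 4 remain valid, with exact empirical marginals.

**Corollary 2 (Monte Carlo for Monge–Ampère).** For each $x$, there are unbiased estimators of $T_{f,g}(x)-x$ and of $W(f,g)$ that have second moment at most $C$ and evaluate $f,g\in\mathcal F$ at no more than $C$ points in expectation. Hence $O(\varepsilon^{-2})$ expected evaluations give root-mean-square error $\varepsilon$ in every fixed dimension.

## 5 Discussion & Conclusion

The three outputs are limited by different quantities. A field must resolve the private corrections themselves. A sampler need only control their failure to commute. A certificate needs only the spatial average of their interaction, which can be estimated by sampling.

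The results concern the quadratic cost on the torus with densities bounded below. They do not settle the Euclidean-cost problem in the exact form posed in [16]. The constants depend on $d$, and we do not bound arithmetic work. Our certificate protocol is interactive, and we do not know whether one round can achieve its rate.

## Appendix A: Full Proofs

### A.1 Preliminaries and Proof of Lemma 1

We use Bernstein's inequality: $\|\partial_iP\|_\infty\le2\pi\lambda\|P\|_\infty$ for polynomials of degree $\lambda$. Applied to differences of translates, it gives the same bound in $C^\beta$. The next lemma is the usual duality-gap estimate (compare [14, 17]).

**Lemma 4.** Let $\psi=|x|^2/2+u$, with $u$ periodic and $\Lambda^{-1}I\le D^2\psi\le\Lambda I$. Every coupling satisfies

$$
\operatorname{exc}(X,Y)\le\tfrac\Lambda2\,\mathbb E\operatorname{dist}(Y,\nabla\psi(X))^2.
$$

If $\nabla\psi$ pushes the law of $X$ to that of $Y$, then it is optimal, and

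$$
\operatorname{exc}(X,Y)\ge\tfrac1{2\Lambda}\,\mathbb E\operatorname{dist}(Y,\nabla\psi(X))^2.
$$

*Proof.* The Legendre transform is $\psi^*=|y|^2/2+u^\star$, with $u^\star$ periodic, and it has the same Hessian bounds. Thus

$$
\tfrac12|x-y|^2+u(x)+u^\star(y)=\psi(x)+\psi^*(y)-x\cdot y
$$

lies between $\frac1{2\Lambda}|y-\nabla\psi(x)|^2$ and $\frac\Lambda2|y-\nabla\psi(x)|^2$. Minimize over integer translates of $y$ and take expectations. This gives

$$
W\ge-\mathbb Eu(X)-\mathbb Eu^\star(Y), \tag{3}
$$

with equality when $\nabla\psi$ transports the two laws. Both claims follow. ∎

**Proof of Lemma 1.** Choose a smooth even function $\vartheta$ that equals $1$ on $|k|\le1/2$ and is supported in $|k|<1$. Let $\Pi_\lambda$ be the Fourier multiplier $\vartheta(k/\lambda)$.

For $i\ge1$, let $\mathcal E_i$ be the space of polynomials with spectrum in $2^{i-2}\le|k|\le2^i$. Its dimension is at most $C2^{id}$. By the standard Littlewood–Paley estimates, the block $(\Pi_{2^i}-\Pi_{2^{i-1}})f\in\mathcal E_i$ has sup norm at most $C2^{-i\alpha}$. Also, $\nabla\Delta^{-1}$ has norm at most $C2^{-i}$ on $\mathcal E_i$ in the sup norm.

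For $2^i\le N$, round the $i$th block to a net in $\mathcal E_i$ of radius $\delta_i=N^{-\alpha}(2^i/N)^2$. By the volume bound for nets, the total number of bits is at most

$$
C\sum_{2^i\le N}2^{id}\big(1+\log(N/2^i)\big)\le CN^d.
$$

Let $\bar f$ be $1$ plus the rounded blocks, and set

$$
F_1=\nabla\Delta^{-1}(\Pi_{2N}f-\bar f),\qquad
F_j=\nabla\Delta^{-1}(\Pi_{\lambda_j}-\Pi_{\lambda_{j-1}})f\quad(j\ge2). \tag{4}
$$

Since $\sum_{2^i\le N}2^{-i}\delta_i\le2N^{-1-\alpha}$, these form a residual. Then $\|f-\bar f\|_{C^\beta}\le CN^{\beta-\alpha}$, so $\bar f$ is a code for large $N$. ∎

### A.2 Proof of Lemma 2

**(a)** Homogeneity, the norm of $1$ and the displayed comparisons follow from the definition. For a product, multiply the outputs of independent runs. Second moments multiply, and

$$
1+(Q_1+Q_2)/K\le(1+Q_1/K)(1+Q_2/K).
$$

Now suppose that $\sum_i\|q_i\|_{(K)}<\infty$, omitting zero terms. Choose estimators with $\sum_i\sqrt{V_i\gamma_i}$ arbitrarily close to this sum, where $\gamma_i=1+Q_i/K$. Put $\sigma=\sum_i\sqrt{V_i/\gamma_i}<\infty$.

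Draw a public index $i$ with probability $p_i=\sigma^{-1}\sqrt{V_i/\gamma_i}$ and output $Z_i/p_i$. This estimates $\sum_iq_i$, with

$$
V\le\sigma\sum_i\sqrt{V_i\gamma_i},\qquad
1+Q/K\le\sigma^{-1}\sum_i\sqrt{V_i\gamma_i}.
$$

Hence the norm is countably subadditive. Applying this to tails shows that absolutely convergent series converge, which proves completeness.

**(b)** Put $\omega=2\pi\lambda$, and give the polynomials of degree $\lambda$ the sup norm. By Bernstein's inequality, $I+z\partial_i$ has operator norm at most $1+\omega|z|$. Comparing it with translation by $ze_i$ through Taylor's theorem gives the second bound $1+\omega^2z^2/2$. Use the first when $\omega|z|\ge2$ and the second otherwise. This gives

$$
\|I+z\partial_i\|^2\le1+2\omega^2z^2. \tag{5}
$$

For each nonzero coordinate $q_i$, choose an estimator with parameters $V_i,Q_i$, and put $n_i=\omega^2V_i$. Run it a $\operatorname{Poisson}(n_i)$ number of times, obtaining outputs $Z_{ik}$. All runs and Poisson variables are independent. Define

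$$
\mathcal D=\prod_{i,k}\Big(I+\frac{Z_{ik}}{n_i}\partial_i\Big),\qquad
\Xi^2=\prod_{i,k}\Big(1+\frac{2\omega^2Z_{ik}^2}{n_i^2}\Big).
$$

By (5), $\|\mathcal D\|\le\Xi$. The Poisson generating function gives

$$
\mathbb E\,\Xi^2\le\exp(2d),\qquad \mathbb E\,\mathcal D=\exp(q\cdot\nabla).
$$

The latter operator is translation by $q$.

The owner of $P$ computes $(\mathcal DP)(y)$, which lies in the publicly known interval $[-M\Xi,M\Xi]$. The owner rounds it without bias to an endpoint and sends the sign. This estimates $P(y+q)$ with $V\le\exp(2d)M^2$ and $Q\le1+\omega^2\sum_iV_iQ_i$. Taking infima over the estimators proves (b). ∎

A local polynomial $P$ as in (b) has coefficients in $\mathcal A$, by one-bit rounding. The power series for sine and cosine therefore make $q\mapsto P(q)$ a smooth map from $\mathcal A^d$ to $\mathcal A$. So the $\mathcal A$-valued integrals below are Riemann integrals of continuous functions. They agree with the ordinary integrals on each input.

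### A.3 Proof of Theorem 1

**Step 1: Norms and linear estimates.** For an $\mathcal A$-valued periodic function and $j\ge0$, define

$$
|w|_j=\sup_x\|w(x)\|_{(4^j)}+\sup_{x\ne y}\frac{\|w(x)-w(y)\|_{(4^j)}}{|x-y|^\beta}.
$$

These norms are submultiplicative, and $|w|_j\le|w|_i\le2^{j-i}|w|_j$ for $i\le j$. On public functions they are the usual $C^\beta$ norm. For vector fields put

$$
[w]_j=\lambda_j|w|_j+|Dw|_j,\qquad
\langle H\rangle_j=\lambda_j|H|_j+|\operatorname{div}H|_j,
$$

where derivatives are taken on each input separately.

For a smooth function $p$ and a smooth map $S$, write

$$
\mathcal M_p(S)=p(S)\det DS,\qquad
A_p(S)=p(S)\operatorname{adj}DS,\qquad
J_p(S)=\det(DS)\,(\nabla p)(S).
$$

The Piola identity $\sum_k\partial_k(\operatorname{adj}DS)_{ki}=0$ gives

$$
\operatorname{div}\big(\operatorname{adj}(DS)\,H(S)\big)=\mathcal M_{\operatorname{div}H}(S), \tag{6}
$$

$$
\frac{d}{dt}\Big|_{t=0}\mathcal M_p(S+tw)
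=\operatorname{div}(A_p(S)w)
=\operatorname{tr}(A_p(S)Dw)+J_p(S)\cdot w. \tag{7}
$$

By (1), $\bar A$ is symmetric, uniformly elliptic and bounded in $C^\beta$. By Bernstein's inequality, $\bar J=J_{\bar g}(\bar T)$ satisfies $\|\bar J\|_{C^\beta}\le CN$. For each $\mathcal X\in\{L^4,C^{\beta/2},C^\beta\}$ and smooth $H$, it follows that

$$
\|\mathcal PH\|_{\mathcal X}\le C\|H\|_{\mathcal X},\qquad
\|D\mathcal PH\|_{\mathcal X}\le C\big(\|\operatorname{div}H\|_{\mathcal X}+N\|H\|_{\mathcal X}\big). \tag{8}
$$

The first bound combines the energy estimate with the interior $L^p$ or Schauder estimate in divergence form [8, Chs. 5 and 7]. The second is the nondivergence estimate [9, Thms. 6.2 and 9.11], applied to

$$
\operatorname{tr}(\bar A\,D\mathcal PH)=\operatorname{div}H-\bar J\cdot\mathcal PH.
$$

The Hölder estimates extend to $\mathcal A$-valued fields. If $H$ is smooth on each input and $\langle H\rangle_j<\infty$, then

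$$
[\mathcal PH]_j\le C\langle H\rangle_j. \tag{9}
$$

To see this, first let $H$ be a trigonometric polynomial with coefficients in $\mathcal A$. Every continuous linear functional on $\mathcal A$ commutes with $\mathcal P$ on such fields. Apply (8) to each functional of norm one and use Hahn–Banach. This proves (9), and its version with exponent $\beta/2$, with constants independent of $j$.

In general, take Fejér means of $H$. They commute with divergence and do not increase $\langle H\rangle_j$. They converge to $H$, together with their divergences, in the $\mathcal A$-valued $C^{\beta/2}$ norm. Their images under $\mathcal P$ and $D\mathcal P$ therefore converge in that norm. Evaluating on each input identifies the limits as $\mathcal PH$ and $D\mathcal PH$. The $C^\beta$ bounds pass to the limit.

**Step 2: The iteration.** Put

$$
f_j=\bar f+\sum_{i\le j}\operatorname{div}F_i,\qquad
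g_j=\bar g+\sum_{i\le j}\operatorname{div}G_i.
$$

Starting from $T_0=\bar T$ and $E_0=0$, define

$$
\begin{aligned}
H_j&=F_j-\operatorname{adj}(DT_{j-1})\,G_j(T_{j-1}),\\
w_j&=\mathcal P(H_j-E_{j-1}),\qquad T_j=T_{j-1}+w_j,\\
E_j&=\int_0^1\big(A_{g_j}(T_{j-1}+tw_j)-\bar A\big)w_j\,dt.
\end{aligned}
$$

All these functions are smooth on each input. By (6), (7) and the definition of $\mathcal P$,

$$
\mathcal M_{g_j}(T_j)-\mathcal M_{g_{j-1}}(T_{j-1})
=\operatorname{div}(F_j-H_j+\bar Aw_j+E_j)
=\operatorname{div}(F_j-E_{j-1}+E_j).
$$

Hence

$$
\mathcal M_{g_j}(T_j)=f_j+\operatorname{div}E_j. \tag{10}
$$

**Step 3: Composition estimates.** Put $\eta=N^{2\beta-\alpha}\le1$. Call $S=\bar T+z$ *$j$-admissible* if $z$ is periodic and $N|z|_0+|Dz|_j\le\eta$. Such a map is also $(j+1)$-admissible.

Let $S$ be $j$-admissible. Let $P$ be a local polynomial of degree $\lambda\in[1,\lambda_j]$, bounded by $M$. We claim that

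$$
|P(S)|_j\le CM\lambda^\beta,\qquad
|P(S)-P(\bar T)|_j\le CM\lambda^\beta\min(1,\eta\lambda/N). \tag{11}
$$

Every point on the segment from $S(x)$ to $S(y)$ is a public vector plus some $q$ with $\|q\|_{(1)}\le1/N$. Since $\lambda/N\le2^j$, Lemma 2(b) with $K=4^j$ bounds $P$ there by $CM$ and $\nabla P$ by $CM\lambda$.

Integrating $DS$ gives $\|S(x)-S(y)\|_{(4^j)}\le C|x-y|$. Thus

$$
\|P(S(x))-P(S(y))\|_{(4^j)}\le CM\min(1,\lambda|x-y|).
$$

This proves the first bound in (11). The argument also applies to $S=\mathrm{id}$. The second bound follows from the first, using either the triangle inequality or

$$
P(S)-P(\bar T)=\int_0^1\nabla P(\bar T+tz)\cdot z\,dt.
$$

Apply the first bound to each $\operatorname{div}G_i$ and the second to $\bar g$. Then do the same for their gradients. Summing over $i\le j$ gives

$$
|g_j(S)-\bar g(\bar T)|_j+\lambda_j^{-1}|\nabla g_j(S)-\nabla\bar g(\bar T)|_j\le CN^\beta\eta.
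$$

Determinants and adjugates are polynomials in the matrix entries, so

$$
|\det DS-\det D\bar T|_j+|\operatorname{adj}DS-\operatorname{adj}D\bar T|_j\le C\eta. \tag{12}
$$

Together with $|\bar g(\bar T)|_j\le C$ and $|\nabla\bar g(\bar T)|_j\le CN$, these bounds yield

$$
|A_{g_j}(S)-\bar A|_j+\lambda_j^{-1}|J_{g_j}(S)-\bar J|_j\le CN^\beta\eta. \tag{13}
$$

**Step 4: Induction.** We show that, for a constant $C_1$,

$$
[w_j]_j\le C_1\lambda_j^{\beta-\alpha}\qquad\text{for all }j\ge1. \tag{14}
$$

In this step, the constants $C$ do not depend on $C_1$.

Suppose that (14) holds up to index $j\ge0$. Every $z=\sum_{i\le j}t_iw_i$ with $t_i\in[0,1]$ satisfies

$$
N|z|_0+|Dz|_j\le\sum_{i\le j}[w_i]_i\le CC_1N^{\beta-\alpha}, \tag{15}
$$

because $N|w_i|_0\le\lambda_i|w_i|_i$. For $N$ large in terms of $C_1$, this is at most $\eta$. So $T_j$ is $j$-admissible, as is every map $T_{j-1}+tw_j$ in the definition of $E_j$.

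Use (7) to compute $\operatorname{div}E_j$, and then apply (13). This gives

$$
\langle E_j\rangle_{j+1}\le2\langle E_j\rangle_j\le CC_1N^\beta\eta\,\lambda_{j+1}^{\beta-\alpha}, \tag{16}
$$

which also holds trivially for $j=0$.

Let $\bar H_i=F_i-\operatorname{adj}(D\bar T)G_i(\bar T)$. Using (6) for the divergences, (11) and (12) give

$$
\langle H_{j+1}\rangle_{j+1}\le C\lambda_{j+1}^{\beta-\alpha},\qquad
\langle H_{j+1}-\bar H_{j+1}\rangle_{j+1}\le C\lambda_{j+1}^{\beta-\alpha}\min(1,2^{j+1}\eta). \tag{17}
$$

By (9),

$$
[w_{j+1}]_{j+1}\le C(1+C_1N^\beta\eta)\lambda_{j+1}^{\beta-\alpha}.
$$

Take $C_1=2C$. Since $\beta\le\alpha/8$, we have $N^\beta\eta\le N^{-5\beta}$, and the induction closes for large $N$.

**Step 5: The limit.** By (14) and (15), $v=\sum_jw_j$ converges in $|\cdot|_0$, and in $C^1$ on each input. It satisfies the bounds claimed for $v$.

The map $T=\bar T+v$ is a gradient, and $DT$ is uniformly positive definite. It therefore induces a diffeomorphism of the torus. By (16), $\operatorname{div}E_j\to0$ uniformly, so (10) gives $g(T)\det DT=f$. Lemma 4 identifies $T$ with $T_{f,g}$ on the torus. The lifts agree because both displacements have mean zero.

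We have $\ell_A+\ell_B=\sum_j\mathcal P\bar H_j$. Each of the two summands of $\bar H_j$ has sup norm at most $C\lambda_j^{-1-\alpha}$. By (6) and Bernstein's inequality, each has divergence at most $C\lambda_j^{-\alpha}$. Summing (8) in $L^4$ proves part 1.

Finally, $e=\sum_je_j$, where $e_j=\mathcal P(H_j-\bar H_j-E_{j-1})$. Put $s=\min(\alpha,1)/2$. Then $s+\beta<\alpha$ and $\eta^s\le N^{-3s\alpha/4}\le N^{-3\beta}$. By (9), (16) and (17),

$$
N|e|_0+\|De\|_\infty\le\sum_j[e_j]_j
\le C\sum_j\lambda_j^{\beta-\alpha}\big((2^j\eta)^s+N^\beta\eta\big)
\le CN^{-\alpha-\beta}.
$$

This proves the remaining claims. ∎

### A.4 Proof of Theorem 2

**(a)** Bob sends $\bar g$, and Alice outputs $T_{f,\bar g}$. By Theorem 1, this map and $T_{f,g}$ are both within $CN^{-1-\alpha}$ of $\bar T$ in $L^4$. This proves the field bound.

For a one-way sampler, draw a public $Z\sim\bar g$ and output $X=T_{f,\bar g}^{-1}(Z)$ and $Y=T_{\bar g,g}(Z)$. Lemma 4 with $\nabla\psi=T_{f,\bar g}$ bounds the excess by $C\|T_{\bar g,g}-\mathrm{id}\|_{L^2}^2$. Theorem 1, with both codes equal to $\bar g$, bounds this by $CN^{-2-2\alpha}$.

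**(b)** Use the sampler (2), and put $p_A=T_{f,\bar g}-\bar T$ and $p_B=T_{\bar f,g}-\bar T$. By Theorem 1(2), $\bar T+p_A+p_B=\nabla\psi$ satisfies the hypotheses of Lemma 4 with a uniform constant. Since $T_{f,\bar g}(X)=\bar T(Z)$,

$$
Y-\nabla\psi(X)=p_B(Z)-p_B(X),
$$

$$
|X-Z|\le C|T_{f,\bar g}(X)-T_{f,\bar g}(Z)|=C|p_A(Z)|.
$$

Let $\mathsf M$ be the Hardy–Littlewood maximal function of $|Dp_B|$. We use the standard inequalities [12]

$$
|p_B(x)-p_B(z)|\le C|x-z|\big(\mathsf M(x)+\mathsf M(z)\big),\qquad
\|\mathsf M\|_{L^4}\le C\|Dp_B\|_{L^4}.
$$

Both $X$ and $Z$ have bounded densities. Lemma 4, Cauchy–Schwarz and Theorem 1 now give

$$
\operatorname{exc}(X,Y)\le C\|p_A\|_{L^4}^2\|Dp_B\|_{L^4}^2\le CN^{-2-4\alpha}.
$$

**(c)** The parties exchange codes. For $t\in[0,1]$, the density $f^t=\bar f+t\operatorname{div}F$ has residual $(tF_j)$. By (3), the function $t\mapsto W(f^t,g)$ is convex, with subgradient $\int F\cdot(T_{f^t,g}-\mathrm{id})$ at $t$. Integrating and applying Theorem 1 gives

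$$
W(f,g)=W(\bar f,g)+\int F\cdot\big(\bar T-\mathrm{id}+\tfrac12\ell_A\big)+\int F\cdot\ell_B+r, \tag{18}
$$

where $r=\int_0^1\!\int F\cdot e^t\,dx\,dt$ and $e^t$ is the remainder for $(f^t,g)$.

Bob knows the first term. He sends it to accuracy $N^{-3-2\alpha-d/2}$ using $O(\log N)$ bits. Alice knows the second term.

For the third, draw a public uniform point $x$. Bob rounds each coordinate of $N^{1+\alpha}\ell_B(x)$ without bias to an adjacent integer and sends it in signed unary. By Theorem 1(1), the expected length and the second moment are $O(1)$. Alice takes the inner product with $N^{-1-\alpha}F(x)$. The result is unbiased and has second moment at most $CN^{-4-4\alpha}$.

For $r$, adjoin $t$ to Alice's input. Running estimators on the scaled residual shows that $e^t$ satisfies Theorem 1(3) on this larger input space. The function $F$ is continuous with values in $\mathcal A^d$, and $\|F(x)\|_{(1)}\le CN^{-1-\alpha}$ by one-bit rounding. Hence

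$$
\Big\|\int F\cdot e^t\,dx\Big\|_{(1)}\le CN^{-2-2\alpha-\beta}.
$$

Running an estimator with a uniformly random $t$ gives an estimator of $r$ with

$$
V(1+Q)\le CN^{-4-4\alpha-2\beta}.
$$

To control $Q$ separately, run this estimator with probability $1/(1+Q)$ and multiply its output by $1+Q$. Otherwise output $0$. We obtain an unbiased estimator of $r$ with

$$
\mathbb E[\text{bits}]\le1,\qquad \mathbb EZ^2\le CN^{-4-4\alpha-2\beta}. \tag{19}
$$

Average $N^d$ independent copies of each of the two estimators. Abort if the communication exceeds a sufficiently large multiple of $N^d$. By the Markov and Chebyshev inequalities, with probability at least $2/3$ Alice learns $W(f,g)$ to within $CN^{-2-2\alpha-d/2}$. She adds this error bound to her estimate to obtain $U$. ∎

### A.5 Proof of Lemma 3

Let $\delta^2$ be the sum of the four excesses. Write $U\approx U'$ when $\mathbb E\operatorname{dist}(U,U')^2\le C\delta^2$.

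Lemma 4 gives $T_{f,g}(X)\approx Y\approx T_{f',g}(X')$. All the maps and their inverses are uniformly Lipschitz, so $R(X)\approx X'$. Therefore

$$
T_{f',g'}(R(X))\approx T_{f',g'}(X')\approx Y'\approx T_{f,g'}(X).
$$

Since $f\ge1/L$ and $\|\Theta\|_\infty\le1/2$, this implies $\|\Theta\|_{L^2}\le C\delta$.

Now $\Theta=h\circ R+(T_{f,g}-T_{f,g'})$. The last term is the gradient of a periodic function, so it is orthogonal to $\xi$. Cauchy–Schwarz finishes the proof. ∎

### A.6 Proof of Theorem 3

**The instances.** Choose $\Psi_1,\Psi_2\in C_c^\infty((-\frac12,\frac12)^d)$ with

$$
\Psi_1(z)=z_1^2/2,\qquad\Psi_2(z)=z_1z_2\qquad\text{for }|z|\le1/4.
$$

Divide the torus into $m=N^d$ cubes with centres $k/N$. For a word $a=(a_k)$ with $|a_k|\le255$, define the periodic function

$$
\Phi^i_a(x)=\kappa N^{-2-\alpha}\sum_ka_k\Psi_i(Nx-k).
$$

For a sufficiently small constant $\kappa>0$, the density $1+\Delta\Phi^i_a$ belongs to $\mathcal F$. Since $\|\nabla\Phi_a^i\|_\infty\le C\kappa N^{-1-\alpha}$, formula (4) represents it with code $1$ and a residual summing to $\nabla\Phi^i_a$.

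When both codes are $1$, we have $\bar T=\mathrm{id}$, $\ell_A=F$ and $\ell_B=-G$. Thus Theorem 1 gives

$$
T_{f,g}=\mathrm{id}+F-G+e,\qquad N\|e\|_\infty+\|De\|_\infty\le CN^{-\alpha-\beta}. \tag{20}
$$

For (a) and (b), let $f_a=1+\Delta\Phi^1_a$ and $g_b=1+\Delta\Phi^2_b$, with $a,b\in\Sigma=\{0,\dots,255\}^m$. Call two words *far* if they differ in more than $3m/4$ positions. At most $2^m256^{3m/4}=2^{-m}|\Sigma|$ words fail to be far from a given word.

**Inputs sharing a transcript.** Fix the coins of a protocol with $B\le m-2$ bits. Its transcripts partition $\Sigma^2$ into at most $2^B$ rectangles $\mathcal U\times\mathcal V$. Draw $(a,b)$ uniformly, and then draw $(a',b')$ uniformly from the same rectangle.

Each of $(a,b),(a,b'),(a',b),(a',b')$ is uniform on $\Sigma^2$, and all four have the same transcript. The probability that $a,a'$ are not far is at most

$$
\sum_{\mathcal U\times\mathcal V}\frac{|\mathcal U||\mathcal V|}{|\Sigma|^2}\cdot\frac{2^{-m}|\Sigma|}{|\mathcal U|}\le2^{B-m}\le\frac14.
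$$

The same holds for $b,b'$. So both pairs are far with probability at least $1/2$. This construction also applies when the transcript depends on $b$ alone.

**(b) Samplers.** Put $f=f_a$, $f'=f_{a'}$, $g=g_b$ and $g'=g_{b'}$. Using one seed for all four input pairs defines $X,X',Y,Y'$ on one probability space. Indeed, each output depends on the other party's input only through the common transcript. Averaged over words and coins, the four excesses sum to at most $4\varepsilon$.

Use the notation of Lemma 3. By (20), $\|\Theta\|_\infty=o(1)$ and $DT_{f',g}=I+O(N^{-\alpha})$. Also,

$$
T_{f',g}\circ R-T_{f',g}=T_{f,g}-T_{f',g}=F-F'+O(N^{-1-\alpha-\beta}).
$$

Hence $R-\mathrm{id}=F-F'+O(N^{-1-\alpha-\beta})$.

Moreover, $Dh=D(G-G')+O(N^{-\alpha-\beta})$ and $\|D^2(G-G')\|_\infty\le CN^{1-\alpha}$. Integrating $Dh$ from $x$ to $R(x)$ gives, uniformly,

$$
h\circ R-h=\big(D(G-G')\big)(F-F')+O(N^{-1-2\alpha-\beta}). \tag{21}
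$$

In cell $k$, for $z=Nx-k$ with $|z|\le1/4$, the main term equals

$$
\kappa^2N^{-1-2\alpha}(a_k-a_k')(b_k-b_k')\,(0,z_1,0,\dots,0).
$$

Let $\rho\ge0$ be a nonzero smooth radial function supported in $|z|<1/4$. The field $\xi_0(z)=\rho(z)(-z_2,z_1,0,\dots,0)$ is divergence-free. Put

$$
\xi(x)=\sum_k\operatorname{sign}\big((a_k-a_k')(b_k-b_k')\big)\,\xi_0(Nx-k).
$$

Then $\|\xi\|_\infty\le C$, and $\int\xi\cdot h=0$ because $h$ is the gradient of a periodic function.

If both pairs of words are far, more than $m/2$ of the signs are nonzero. Since $\int\rho z_1^2>0$, (21) gives $\int\xi\cdot(h\circ R)\ge cN^{-1-2\alpha}$. By Lemma 3, the four excesses then sum to at least $cN^{-2-4\alpha}$. This event has probability at least $1/2$, which proves (b).

**(a) Fields.** Fix $f=1$. Alice produces the same output for $b$ and $b'$. When these words are far, (20) gives

$$
\|T_{1,g_b}-T_{1,g_{b'}}\|_{L^2}\ge cN^{-1-\alpha}.
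$$

The difference is uniformly $o(1)$, so the same bound holds for torus distance. The triangle inequality and averaging give $\varepsilon\ge cN^{-2-2\alpha}$.

**(a) One-way samplers.** Take $f=1+\kappa\cos2\pi x_1$, $f'=1$, $g=g_b$ and $g'=g_{b'}$. Since only Bob speaks, these four input pairs share a transcript. Their excesses again sum to at most $4\varepsilon$ on average.

For small $\kappa$, the density $f$ is itself a code. Put

$$
S(x)=T_{f,1}(x)=\big(x_1+\tfrac\kappa{2\pi}\sin2\pi x_1,\ x_2,\dots,x_d\big).
$$

Theorem 1 gives $R=S+O(N^{-1-\alpha+\beta})$ and $\|\Theta\|_\infty=o(1)$. With $\Phi=\Phi^2_b-\Phi^2_{b'}$, (20) and $\|D^2\Phi\|_\infty\le CN^{-\alpha}$ then give

$$
h\circ R=H+O(N^{-1-\alpha-\beta}),\qquad H=(\nabla\Phi)\circ S.
$$

Define

$$
\chi=\partial_1H_2-\partial_2H_1=\kappa\cos(2\pi x_1)\,(\partial_1\partial_2\Phi)\circ S,\qquad
\xi=(\partial_2\chi,-\partial_1\chi,0,\dots,0).
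$$

Then $\xi$ is divergence-free, $\|\xi\|_\infty\le CN^{1-\alpha}$, and $\int\xi\cdot H=\int\chi^2$.

The image under $S$ of $\{|\cos2\pi x_1|\ge1/2\}$ consists of two slabs of total volume $2/3$. For large $N$ it contains at least $m/2$ whole cells. If $b,b'$ are far, they differ in at least $m/4$ of these cells. Since $\partial_1\partial_2\Psi_2=1$ near the origin, $\int\chi^2\ge cN^{-2\alpha}$.

It follows that $\int\xi\cdot(h\circ R)\ge cN^{-2\alpha}$. By Lemma 3, the four excesses sum to at least $cN^{-2-2\alpha}$. Averaging completes (a).

**(c) Certificates.** We use the Gap-Hamming theorem [5]. Given $a,b\in\{-1,1\}^m$ with $|\langle a,b\rangle|\ge\sqrt m$, deciding the sign of $\langle a,b\rangle$ with probability $2/3$ requires $\Omega(m)$ bits, even with public coins.

This time use the same bump on both sides: $f=1+\Delta\Phi^1_a$ and $g=1+\Delta\Phi^1_b$. Both codes are $1$ and need not be sent. The third term of (18) is exactly

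$$
\int F\cdot\ell_B=-\Gamma\,\frac{\langle a,b\rangle}{\sqrt m},\qquad
\Gamma=\kappa^2\|\nabla\Psi_1\|_{L^2}^2\,N^{-2-2\alpha-d/2}.
$$

Our bound on the remainder $r$ is much larger than $\Gamma$, but the parties can estimate $r$ cheaply. By (19), averaging $\lceil CmN^{-2\beta}\rceil$ runs and truncating the communication determines $r$ to within $\Gamma/4$ with probability $0.9$. This uses $o(m)$ bits. Bob sends the first term of (18) to within $\Gamma/4$ using $O(\log N)$ bits, and Alice knows the second.

Suppose that a $B$-bit certificate protocol has accuracy at most $\Gamma/4$. The median of a constant number of runs determines $W(f,g)$ to within $\Gamma/4$ with probability $0.9$. Alice then recovers $\int F\cdot\ell_B$ to within $3\Gamma/4$ with probability at least $0.8$, which decides Gap-Hamming. Thus $O(B)+o(m)\ge cm$, and (c) follows. ∎

### A.7 Proofs of Corollaries 1 and 2

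**Corollary 1.** Every $f\in\mathcal F$ is within $W_2$-distance $Cn^{-1/d}$ of a uniform $n$-point measure. To construct one, divide the torus into $n$ sets of equal volume and diameter $O(n^{-1/d})$, choose a point in each, and apply the Lipschitz map $T_{1,f}$.

A party holding either kind of input can therefore choose a nearby surrogate of the other kind, together with a coupling of the two. The parties run a protocol on their surrogates. In the sampling phase, each passes its output through the conditional law of its own coupling.

This restores the exact marginals without communication. The cost function is Lipschitz, so the sampled and optimal costs change by at most a constant times the approximation distance. Hence the two problems reduce to each other with a constant-factor change in $\varepsilon$. A certificate is shifted upward by the error bound. ∎

**Corollary 2.** We may assume $\alpha\le1$, after enlarging $L$. Fix $N$ to be a sufficiently large constant.

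Evaluations on a fixed fine grid select a member $f^*$ of a finite net of $\mathcal F$ with $\|f-f^*\|_\infty\le N^{-1-\alpha}$. Take $\bar f$ to be the code of $f^*$. The operators $\nabla\Delta^{-1}\Pi_{2N}$ are uniformly bounded on $L^\infty$, so (4) is still a residual after enlarging $C_0$. Treat $g$ in the same way.

There is a constant $n_0=n_0(N)$ such that each $F_j(y)$ has an unbiased estimator with second moment at most $C\lambda_j^{-2-2\alpha}$, using at most $n_0$ evaluations.

- For $j=1$, $F_1(y)$ is the integral of $f-\bar f$ against a bounded kernel. Average sufficiently many uniform samples.
- For $j\ge2$, we have $F_j(y)=\int_{\mathbb R^d}k_j(z)\big(f(y-z)-f(y)\big)\,dz$. Here $k_j(z)=\lambda_j^{d-1}k(\lambda_jz)$ for a fixed mean-zero Schwartz kernel $k$. Sample $z$ with density proportional to $|k_j|$ and use $|f(y-z)-f(y)|\le L|z|^\alpha$.

Now redefine $\mathcal A$ using randomized evaluation algorithms, with $n_0$ evaluations as one unit of cost. Lemma 2(a) is unchanged.

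Lemma 2(b) holds whenever each value of $P$ has a unit-cost unbiased estimator with second moment at most $M^2$. Only its last step changes. On the finite-dimensional space of polynomials, the functional $P\mapsto(\mathcal DP)(y)$ has norm at most $\Xi$. By Hahn–Banach and Carathéodory's theorem, it is a finite combination of point evaluations with total absolute weight at most $\Xi$. Sample one point in proportion to its absolute weight and estimate $P$ there. After reweighting, the conditional second moment is at most $\Xi^2M^2$.

The same representation shows that the hypothesis passes from $P$ to $\partial_iP$, with $M$ replaced by $2\pi\lambda M$.

The proof of Theorem 1 accesses the inputs only by applying Lemma 2(b) to $F_j$, $G_j$ and their derivatives. It therefore holds in the new algebra, with constants independent of $N$ and $n_0$. Thus $x\mapsto T_{f,g}(x)-x$ is bounded and continuous with values in $\mathcal A^d$. Likewise, $f=\bar f+\sum_j\operatorname{div}F_j$ is bounded and continuous with values in $\mathcal A$. Consequently

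$$
W(f,g)=\tfrac12\int|T_{f,g}(x)-x|^2f(x)\,dx
$$

also has bounded norm in $\mathcal A$. The thinning used for (19) turns a norm bound into separate bounds on expected cost and second moment. Averaging $O(\varepsilon^{-2})$ runs gives the last assertion. ∎
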